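# Tight Limits on Fast Solutions for Stochastic Grid MDPs with Sparse Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov Decision Processes (MDPs) with few reward sources can sometimes be solved without enumerating their states. Bertram, Yang and Wei solve deterministic grid worlds exactly by taking a maximum of peaks that decay with distance from the sources, and they propose extending the method to stochastic MDPs. This paper determines how far that extension can go on the grid $\{0,1\}^d$ when each action slips to a uniformly random neighbor with probability $\varepsilon$. With $k$ sources, the highest peak can be computed in polynomial time and is within a factor $k$ of the optimal value. We prove that this is essentially the best any polynomial-time method can do. For every fixed discount factor, positive slip probability and $\eta>0$, a factor of $k^{1-\eta}$ is impossible unless 3SAT can be solved in time $2^{n^{1-\Omega(1)}}$. A factor of $k^{c}$ is NP-hard for some $c>0$. Both bounds hold with equal rewards, and both extend to the return of efficient policies.

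## 1 Introduction

An MDP with sparse rewards can have a very short description. In an open grid world it is enough to list the reward sources, and one may hope for an algorithm whose cost depends only on the length of that list.

Bertram, Yang and Wei [1] developed this idea for deterministic MDPs with positive rewards. Their algorithm, `Exact`, assigns a peak to each source, propagates it using the distance between states, and takes a pointwise maximum. It runs in time $O(|R|^2|A|^2|S|)$ for $|R|$ sources, $|A|$ actions and $|S|$ states. The factor $|S|$ comes from maintaining a table of values, and Bertram and Wei [2] later removed it. Both papers name stochastic MDPs as a next step.

This paper studies that step in high dimension, where independence from $|S|$ matters most. We keep the open grid, the closed-form distance and the positive state rewards, and add only uniform slip. A single source still produces a peak that depends only on distance. With $k=|R|$ sources, the highest peak is within a factor $k$ of the optimal value.

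Our main result is that no polynomial-time algorithm improves the exponent of this factor, under the Almost-Exponential Time Hypothesis stated below. The best achievable ratio therefore jumps from $1$ to $k^{1-o(1)}$ when the slip probability becomes any positive constant. Under the same hypothesis, we also show that exact solutions require time $\exp((\log|S|)^{1-o(1)})$, even when the slip probability tends to zero.

All of our bounds concern relative error in grids of growing dimension.

## 2 Background

### 2.1 Markov Decision Processes

An MDP has states $S$, actions $A$, transition probabilities $T(s,a,s')$, a reward function $R(s)\ge0$ and a discount factor $0<\gamma<1$. A *source* is a state with positive reward. As in [1], a source pays at every visit and the process never terminates. Writing $s^{(t)}$ for the state at time $t$, a policy $\pi$ has value
$$V^\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^tR(s^{(t)})\ \Big|\ s^{(0)}=s\Big].$$

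The optimal value $V^*$ is attained by a deterministic stationary policy. It is the unique fixed point of the Bellman operator
$$(LV)(s)=R(s)+\gamma\max_a\sum_{s'}T(s,a,s')V(s').$$
This operator is monotone and is a $\gamma$-contraction in the maximum norm. In particular, $LV\le V$ implies $V^*\le V$. Since $V^\pi$ is linear in $R$, the optimal value is subadditive in $R$.

An algorithm *approximates $V^*(s)$ within a factor $F$* if its output lies in $[V^*(s)/F,\,V^*(s)]$.

### 2.2 Complexity Tools

The *Almost-Exponential Time Hypothesis* (Almost-ETH) states that for every $\eta>0$, 3SAT on $n$ variables cannot be solved in time $O(2^{n^{1-\eta}})$. The statement is equivalent if $n$ counts clauses [3, Lemma 4]. It is also equivalent to the Satisfiability Hypothesis of Stearns and Hunt, and it is unaffected by the recent refutation of ETH [3, 4]. Its randomized version also excludes bounded-error algorithms.

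We use three known results. For the first, let $\mathrm{GapDkS}(\alpha)$ be the following problem. Given a graph and integers $z\ge2$ and $m\ge1$, distinguish the case that some $z$ vertices span at least $m$ edges from the case that every $z$ vertices span at most $\alpha m$ edges.

**Fact 1** (Manurangsi [3, Theorem 1]). *Under Almost-ETH, $\mathrm{GapDkS}(\alpha)$ has no polynomial-time algorithm for any constant $\alpha>0$.* The proof is a deterministic reduction, so the randomized hypothesis excludes randomized algorithms.

**Fact 2** (Alon, Feige, Wigderson and Zuckerman [5]). *For every $\alpha>0$ there is a $d_0$ for which the following is NP-hard. Given a graph of maximum degree at most $d_0$ and an integer $m$, distinguish independence number at least $m$ from independence number at most $\alpha m$.*

**Fact 3** (Zuckerman [6]). *For all $\eta,\xi\in(0,1)$ there is a $C_1$ such that, for all large $n$ and all $o\le\eta n/2$, there is a polynomial-time map $\mathrm{Ext}:\{0,1\}^n\times[D]\to\{0,1\}^o$ with $D\le C_1n$ and the following property. For every subset of $\{0,1\}^o$ of density at most $\phi$, fewer than $2^{\eta n}$ strings $x$ have more than $(\phi+\xi)D$ of the values $\mathrm{Ext}(x,t)$ in that subset.*

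Fact 3 is the sampling form of the linear-degree extractor for min-entropy $\eta n$ and error $\xi$. If there were $2^{\eta n}$ such strings, the uniform distribution on them would violate the extractor property.

## 3 Related Work

The closest work is [1, 2], which gives algorithms for deterministic transitions. Combining the solutions of simpler reward functions is also a common theme in reinforcement learning [7, 8]. The maximum and sum bounds in Theorem 2 are standard, and bounds of this form appear in [7].

Zahavy, Hasidim, Kaplan and Mansour [9] study deterministic MDPs with $k$ rewards that disappear when collected. They show that moving to the nearest reward loses at most a factor $k$, and that deterministic *local* policies cannot do asymptotically better. That obstruction comes from the information available to the policy, since their problem has a polynomial-time constant-factor approximation [10]. Our lower bound applies to algorithms that see the entire instance.

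Planning in succinctly described stochastic MDPs is known to be hard [11], but those reductions encode the hard instance in the dynamics. Kane, Liu, Lovett and Mahajan [12] obtain hardness from walks on Boolean assignments, where a formula determines the available moves and the goal is hidden. Here the dynamics are fixed and all sources are listed in the input.

Our environment is the bit-flipping world of [13] with uniform noise. Equivalently, it is the biased random walk of Azar et al. [14] on the hypercube. For explicitly given graphs, optimal hitting strategies for such walks can be found in polynomial time [14], while optimal covering strategies are hard to compute [15].

Our proofs use two classical changes of measure, Doob's $h$-transform and exponential tilting. The set systems below encode an unbalanced biclique problem. Connections between bicliques and dense subgraphs are familiar [16], and amplifying approximation gaps with linear-degree dispersers and extractors follows Zuckerman [6]. The new ingredient is Theorem 3, which shows that uniform slip makes the value function measure such bicliques. We know of no earlier inapproximability result for this class of MDPs.

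## 4 Methodology

We first solve the problem for one source. We then describe how several sources interact and use that interaction to build hard instances. Except in Theorem 6, $\gamma$ and $\varepsilon$ are fixed rationals in $(0,1)$, and constants may depend on them.

### 4.1 Slippery Grid Worlds

**Definition 1.** The *slippery cube* of dimension $d$ has states $\{0,1\}^d$, which we identify with subsets of $[d]$, and actions $[d]$. Action $a$ flips coordinate $a$ with probability $1-\varepsilon$. Otherwise the agent *slips*, and a uniformly random coordinate is flipped.

The distance $\delta(s,s')=|s\triangle s'|$ is the Manhattan distance. An instance lists distinct sources $c_1,\dots,c_k$ as $d$-bit strings, with positive rational rewards $r_1,\dots,r_k$. Polynomial time thus means polynomial in $|R|=k$, in $|A|=\log_2|S|=d$, and in the length of the rewards.

For $\varepsilon=0$, the peak representation of [1] is exact. Considering the next source on an optimal path gives
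$$V^*(s)=\max_j\gamma^{\delta(s,c_j)}v_j,\qquad v_i=r_i+\max\Big\{\gamma^2v_i,\ \max_{j\ne i}\gamma^{\delta(c_i,c_j)}v_j\Big\}.$$
These $k$ equations can be solved in polynomial time, for example by linear programming.

### 4.2 Exact Solutions for Single Reward Sources

For integers $\rho\ge1$, put $e_\rho=\varepsilon\max\{0,1-\rho/d\}$. Set $\theta_\rho=\gamma$ for $\rho\ge d$, and define the remaining $\theta_\rho$ and the *peak profile* $U$ by
$$\theta_\rho=\frac{\gamma(1-e_\rho)}{1-\gamma e_\rho\theta_{\rho+1}},\qquad U(\rho)=\frac{\theta_1\cdots\theta_\rho}{1-\gamma\theta_1}\quad(\rho\ge0).$$
Let $\lambda\in(0,\gamma)$ be the smaller root of
$$\lambda=\gamma(1-\varepsilon)+\gamma\varepsilon\lambda^2. \tag{1}$$

**Theorem 1.** *With one source $c$ of reward $r$, we have $V^*(s)=r\,U(\delta(s,c))$, and every action toward $c$ is optimal. Moreover, there is a constant $C_0$ such that for all $\rho\ge1$,*
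$$\lambda\le\theta_\rho\le\min\{\gamma,\ \lambda e^{C_0\rho/d}\}.$$

Appendix 1 contains the proof.

### 4.3 Approximate Solutions for Multiple Reward Sources

**Definition 2.** The *highest peak* at $s$ is $\widehat V(s)=\max_jr_jU(\delta(s,c_j))$.

**Theorem 2.** *The highest peak is computable in polynomial time and satisfies $\widehat V(s)\le V^*(s)\le k\widehat V(s)$. Always moving toward a source that attains the maximum at $s$ earns at least $\widehat V(s)$.*

*Proof.* Each $\theta_\rho$ results from at most $d$ fractional linear maps with $O(\log d)$-bit coefficients, so it has polynomial length. The lower bound follows from Theorem 1, because the other rewards are nonnegative. The upper bound is subadditivity. ∎

The upper bound can be nearly attained. Suppose the routes to many distant sources share a long first part. The agent can follow this part without choosing a destination. Meanwhile, slips give it a random head start toward each source, and it can take the best one at the end. The value of a distant source is dominated by rare trajectories with a large head start. If the shared part is long enough, these events are almost disjoint for different sources, so their values add.

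The next definition records how many sources can share a route of a given length.

**Definition 3.** A *$\sigma$-system* consists of a finite set $E$, an integer $1\le m\le|E|$, and a list $\mathcal F_1,\dots,\mathcal F_K$ of $K\ge2$ nonempty families of subsets of $E$. Within each family, all members must agree outside some set of at most $\sigma m$ elements. A family *covers* $W\subseteq E$ if one of its members contains $W$. We write
$$N(x)=\max_{W\subseteq E,\ |W|\ge x}\ \big|\{i:\mathcal F_i\text{ covers }W\}\big|.$$

**Theorem 3.** *For every $\eta\in(0,1)$ there are $\sigma\in(0,1)$ and a polynomial-time algorithm with the following property. Given a $\sigma$-system, it produces a slippery cube with $k=\sum_i|\mathcal F_i|$ unit sources, all at the same distance $\ell$ from $\emptyset$, such that*
$$\Big(1-\frac1K\Big)N(m)\ \le\ \frac{V^*(\emptyset)}{\widehat V(\emptyset)}\ \le\ \frac{K^\eta\,(N(\sigma m)+4)}{1-\gamma}.$$

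Appendix 2 contains the proof. Taking $|E|=m=1$ and every $\mathcal F_i=\{E\}$ gives an unconditional example.

**Corollary 1.** *For every $k\ge2$ there is an instance with $k$ unit sources, of dimension polynomial in $k$, in which $V^*(\emptyset)\ge(k-1)\widehat V(\emptyset)$.*

#### 4.3.1 Construction

The integers $b$ and $1/\sigma$ below are constants fixed in Appendix 2.

```
1: procedure Embed(E, m, 𝓕_1, ..., 𝓕_K)
2:    μ ← b⌈log₂ K⌉;   w ← μ(K + |E| + 2)/σ;   τ ← mw
3:    ℓ ← ⌈2/(1 − γ)⌉·w|E|;   d ← τℓ/μ
4:    reserve a block B_e of w coordinates for each e in E
5:    reserve a tail P_i of ℓ coordinates for each i in [K]
6:    for each i in [K] and each F in 𝓕_i do
7:       c ← (union of B_e over e in F) ∪ (first ℓ − w|F| coordinates of P_i)
8:       place reward 1 at c
```

Line 2 sets the length $\tau$ of a route through $m$ blocks. Line 3 chooses the dimension so that each tail receives $\varepsilon\mu=\Theta(\log K)$ slips in expectation during $\tau$ steps. Lines 4 and 5 reserve disjoint sets of coordinates, which fit because $d\ge(K+1)\ell$. Lines 6–8 place distinct sources, each at distance $\ell$ from $\emptyset$. Hence $\widehat V(\emptyset)=U(\ell)$.

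## 5 Lower Bounds

Our main theorem says that it is hard to tell near which end of the interval in Theorem 2 the optimal value lies.

**Theorem 4.** *Fix rational $\gamma,\varepsilon\in(0,1)$, and consider slippery cubes with $k$ unit sources.*

*(a) For every $\eta\in(0,1/2)$ there is an $\alpha>0$ such that $\mathrm{GapDkS}(\alpha)$ reduces in deterministic polynomial time to distinguishing*
$$V^*(\emptyset)\ge k^{1-\eta}\,\widehat V(\emptyset)\qquad\text{from}\qquad V^*(\emptyset)\le k^{\eta}\,\widehat V(\emptyset).$$
*Consequently, under Almost-ETH, no polynomial-time algorithm approximates $V^*(\emptyset)$ within $k^{1-\eta}$ for any $\eta>0$.*

*(b) There is a $c>0$ such that approximating $V^*(\emptyset)$ within $k^c$ is NP-hard.*

An agent might hope to act well without computing any values. Call an algorithm an *efficient policy* if it receives the instance and the trajectory so far and chooses the next action in polynomial time. It may be randomized.

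**Theorem 5.** *Under randomized Almost-ETH, there is no $\eta>0$ for which an efficient policy guarantees $V^\pi(\emptyset)\ge V^*(\emptyset)/k^{1-\eta}$ on all instances with unit sources. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy guarantees $V^*(\emptyset)/k^c$, where $c$ is the constant from the proof of Theorem 4(b).*

Appendix 3 proves Theorems 4 and 5.

Finally, we consider the factor $|S|$ in the running time of `Exact`. Without slip it can be removed. With slip it cannot even be replaced by $\exp((\log|S|)^{1-\eta})$.

**Theorem 6.** *Fix a rational $\gamma\in(0,1)$ and $\eta>0$. Under Almost-ETH, no algorithm computes $V^*(s)$ at a given state in time $O(2^{d^{1-\eta}})$. This holds even if $k\le3d$, $\varepsilon=d^{-6}$, and relative error $d^{-10}$ is allowed.*

Appendix 4 contains the proof.

## 6 Conclusion

We have determined the exponent of the best polynomial-time approximation ratio for slippery cubes with sparse rewards, assuming Almost-ETH. Peak propagation is exact without slip and loses a factor of at most $|R|$ with slip. No refinement that runs in time polynomial in $|R|$, $|A|$ and $\log|S|$ can reduce this loss to $|R|^{1-\eta}$.

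The hard instances have distant sources, so their values are small when the rewards equal one. Scaling the rewards by $1/U(\ell)$ puts the starting value in $[1,k]$ without changing any ratio. Our results do not address additive error with bounded rewards, or grids of fixed dimension such as those in the experiments of [1]. The tight exponent depends on Almost-ETH only through Fact 1, so NP-hardness of $\mathrm{GapDkS}(\alpha)$ for every $\alpha>0$ would give it under $\mathrm P\ne\mathrm{NP}$.

## Appendix 1: Single Source and Single Cluster Proofs

**Proof of Theorem 1.** Let $g(e,\theta)=\gamma(1-e)/(1-\gamma e\theta)$, so that $\theta_\rho=g(e_\rho,\theta_{\rho+1})$ for all $\rho\ge1$. On $[0,1]^2$, this function is decreasing in $e$, and it is nondecreasing and convex in $\theta$. Since $g(\varepsilon,\lambda)=\lambda$ and $g(0,\theta)=\gamma$, downward induction gives $\lambda\le\theta_\rho\le\gamma$. In particular, $U$ is decreasing.

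The definitions give $U(0)=1+\gamma U(1)$ and
$$U(\rho)=\gamma\big[(1-e_\rho)U(\rho-1)+e_\rho U(\rho+1)\big]\qquad(\rho\ge1). \tag{2}$$
At distance $\rho\ge1$ from $c$, an action toward $c$ increases the distance with probability $e_\rho$, and no action does so with smaller probability. Thus $rU(\delta(\cdot,c))$ solves the Bellman equation, with these actions optimal.

For the last estimate, put $q=(g(\varepsilon,1)-\lambda)/(1-\lambda)<1$. By convexity, $g(\varepsilon,\theta)-\lambda\le q(\theta-\lambda)$ on $[\lambda,1]$. Also,
$$g(e_\rho,\theta)\le\frac{\gamma(1-e_\rho)}{1-\gamma\varepsilon\theta}\le g(\varepsilon,\theta)+\frac{\rho}{(1-\gamma)d}.$$
Iterating these inequalities and using $\rho+i\le\rho(1+i)$, we obtain
$$\theta_\rho-\lambda\le\sum_{i\ge0}\frac{q^i(\rho+i)}{(1-\gamma)d}\le\frac{\rho}{(1-\gamma)(1-q)^2d}.$$
Take $C_0=1/(\lambda(1-\gamma)(1-q)^2)$. ∎

We also need to know that a tight cluster of sources is worth little more than one source.

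**Lemma 1.** *Suppose all sources have reward $1$ and agree outside a set of at most $\Delta$ coordinates. If the nearest source to $s$ is at distance $\rho=\rho(s)$, then*
$$V^*(s)\le\frac{e^{C_0\Delta(\rho+\Delta)/d}}{1-\gamma}\,U(\rho).$$

*Proof.* Let $f(s)=U(\rho(s)+\Delta)/((1-\gamma)U(\Delta))$. At a source, $f$ takes its maximum value $1/(1-\gamma)$, so $Lf\le f$ there.

At any other state $s$, there are at least $d-\Delta-\rho$ coordinates on which $s$ agrees with every source. Hence every action increases $\rho$ by one with probability at least $e_{\rho+\Delta}$. No step decreases $\rho$ by more than one. Equation (2) at $\rho+\Delta$ now gives $Lf(s)\le f(s)$.

It follows that $V^*\le f$. Finally, Theorem 1 and $U(0)\ge1$ give
$$\frac{U(\rho+\Delta)}{U(\Delta)}=\frac{U(\rho)}{U(0)}\prod_{i=1}^{\Delta}\frac{\theta_{\rho+i}}{\theta_i}\le U(\rho)\,e^{C_0\Delta(\rho+\Delta)/d}.\qquad∎$$

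## Appendix 2: Proof of the Construction

This appendix proves Theorem 3. Part 1 gives a policy that attains the lower bound, and Part 2 bounds the optimal policy from above. We begin by fixing the constants.

Put $\beta=\gamma\varepsilon\lambda$. The two roots of (1) are distinct and sum to $1/(\gamma\varepsilon)$, so $\beta<1/2$. Choose $\kappa>0$ with $1/\kappa$ an integer and $\beta+2\kappa\le1/2$.

Next choose the integer $b$ so large that $\gamma^{\kappa b}$, $e^{-2\kappa^2b}$ and $e^{-\gamma(1-\gamma)^2\varepsilon b/8}$ are all at most $1/4$. Then
$$\max\big\{\gamma^{\kappa\mu},\ e^{-2\kappa^2\mu},\ e^{-\gamma(1-\gamma)^2\varepsilon\mu/8}\big\}\le K^{-2}. \tag{3}$$

Finally, let $p=\lceil2/\eta\rceil$, and choose $\sigma>0$ with $1/\sigma$ an integer and
$$\sigma\le\frac{\eta\kappa}{36\,b\,(C_0+\lambda^{-2p})}. \tag{4}$$

Let $\mathcal C_i$ be the set of sources built from $\mathcal F_i$. These sources can differ on at most $\sigma\tau$ block coordinates and at most $\sigma\tau$ tail coordinates. They therefore agree outside a set of at most $\Delta=2\sigma\tau$ coordinates.

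### Part 1: A long shared route adds the values

Choose $W$ of size $m$ that is covered by $N(m)$ families, and let $I$ be the set of their indices. The set $B=\bigcup_{e\in W}B_e$ has size $\tau$. For each $i\in I$, choose $c_i\in\mathcal C_i$ containing $B$, and put $u_i(s)=U(\delta(s,c_i))$.

Consider the following policy. At each time $t<\tau$, it selects the first coordinate of $B\setminus s^{(t)}$, which exists because $|s^{(t)}|\le t$. Let $H_j$ count the steps in this period that switch on a coordinate of $P_j$. Let $G_i$ be the event that $H_i>H_j$ for all $j\ne i$. If $G_i$ occurs with $i\in I$, the policy moves toward $c_i$ from time $\tau$ onward. The events $G_i$ are disjoint, so
$$V^*(\emptyset)\ge\sum_{i\in I}\mathbb E\big[\gamma^\tau u_i(s^{(\tau)})\mathbf 1_{G_i}\big]. \tag{5}$$

Fix $i\in I$. Every action $a$ selected before time $\tau$ is toward $c_i$. By (2), the numbers
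$$\gamma\,T(s,a,s')\,u_i(s')/u_i(s)$$
therefore sum to one over $s'$. Let $Q_i$ be the law of the $\tau$-step trajectory with these transition probabilities. The ratios telescope, so the $i$th term of (5) equals $U(\ell)\,Q_i(G_i)$.

Since $\theta_\rho\le\gamma$, under $Q_i$ each flip toward $c_i$ has probability at least $\varepsilon/d$. Each flip away from $c_i$ has probability at most $\gamma^2\varepsilon/d$. At every time before $\tau$, at least $\ell-w|E|-\tau\ge\gamma\ell$ coordinates of $c_i\cap P_i$ are off.

Recall that $\tau\ell/d=\mu$. It follows that $H_i$ stochastically dominates a binomial variable of mean $\gamma\varepsilon\mu$. For $j\ne i$, the tail $P_j$ is disjoint from $c_i$, so $H_j$ is dominated by a binomial variable of mean $\gamma^2\varepsilon\mu$.

By Chernoff's bounds, each of these $K$ counts reaches or crosses the midpoint of the two means with probability at most $e^{-\gamma(1-\gamma)^2\varepsilon\mu/8}\le K^{-2}$. Thus $Q_i(G_i)\ge1-1/K$, and (5) gives the lower bound.

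### Part 2: Without a shared route the values do not add

Run an optimal deterministic policy from $\emptyset$ for $h=2\sigma\tau/\kappa$ steps. The number $h$ is an integer, and
$$\mu\le h\le\tau<\ell,\qquad\Delta\le h.$$
Put $\nu=h\ell/d=2\sigma\mu/\kappa$. Let $\rho_i\le2\ell$ be the distance from $s^{(h)}$ to $\mathcal C_i$.

No reward is collected during these steps, so $V^*(\emptyset)=\gamma^h\,\mathbb E V^*(s^{(h)})$. We bound the right side by subadditivity and Lemma 1, using $\Delta(\rho_i+\Delta)/d\le3\nu$. Theorem 1 gives $U(\rho)\le U(\ell)(1+\lambda^{\rho-\ell})$ for every $\rho$, and (3) gives $K\gamma^h\le1$. Hence
$$\frac{V^*(\emptyset)}{U(\ell)}\le\frac{e^{3C_0\nu}}{1-\gamma}\Big(1+\mathbb E\Big[\gamma^h\sum_i\lambda^{\rho_i-\ell}\Big]\Big). \tag{6}$$

**Separating slips from chosen moves.** Let $n$ be the number of slips in the $h$ steps. Let $Z$ be the set of coordinates flipped an odd number of times by slips, and let $X$ be the corresponding set for the other steps. Then $s^{(h)}=X\triangle Z$, with $|Z|\le n$ and $|X|\le h-n$. Put $Y=X\setminus Z$.

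Let $J_i$ count the slips that land in $\bigcup_{c\in\mathcal C_i}c$ or on a coordinate hit by an earlier slip. Fix $c\in\mathcal C_i$, and apply only the slips to $\emptyset$, in order. Each slip not counted by $J_i$ increases the distance to $c$, so $|Z\triangle c|\ge\ell+n-2J_i$.

Now flip the coordinates of $X$. Those in $Y\setminus c$ increase the distance, so
$$\delta(s^{(h)},c)\ge\ell+n-2J_i-|X|+2|Y\setminus c|.$$
Minimizing over $c\in\mathcal C_i$ gives
$$\rho_i-\ell\ge(2n-h)-2J_i+\omega_i,\qquad\omega_i:=(h-n-|X|)+2\min_{c\in\mathcal C_i}|Y\setminus c|\ \ge0. \tag{7}$$

**Changing the slip probability.** Let $\widetilde{\mathbb E}$ denote expectation under the same policy with slip probability $\beta$. By (1), $1-\beta=\gamma(1-\varepsilon)/\lambda$. The density of the new law with respect to the old one is therefore
$$(\gamma\lambda)^n(\gamma/\lambda)^{h-n}=\gamma^h\lambda^{2n-h}.$$
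Put $\Lambda=\max_i\lambda^{-2J_i}$ and $\Omega=\sum_i\lambda^{\omega_i}$. By (7), the Cauchy–Schwarz inequality and $p\ge2$,
$$\mathbb E\Big[\gamma^h\sum_i\lambda^{\rho_i-\ell}\Big]\le\widetilde{\mathbb E}[\Lambda\Omega]\le\|\Lambda\|_p\,\|\Omega\|_2, \tag{8}$$
where both norms refer to the new law.

**Bounding $\Lambda$.** Conditionally on the past, a step increases $J_i$ with probability at most $(\ell+\Delta+h)/d\le3\ell/d$. Thus
$$\widetilde{\mathbb E}\,\lambda^{-2pJ_i}\le(1+3\lambda^{-2p}\ell/d)^h\le e^{3\lambda^{-2p}\nu}.$$
Summing over $i$ and taking $p$th roots gives
$$\|\Lambda\|_p\le K^{1/p}e^{3\lambda^{-2p}\nu}. \tag{9}$$

**Bounding $\Omega$.** We claim that $n\le(1/2-\kappa)h$ implies $\Omega\le N(\sigma m)+2$. By (3), the terms with $\omega_i\ge\kappa\mu$ contribute at most $1$ in total, and every other term is at most $1$. It therefore suffices to show that at most $\max\{N(\sigma m),1\}$ indices have $\omega_i<\kappa\mu$. Let $W=\{e:|Y\cap B_e|\ge\mu\}$.

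*Case 1: $h-n-|X|\ge\kappa h$.* Every $\omega_i$ is at least $\kappa\mu$.

*Case 2: $|W|\ge\sigma m$.* At most $N(\sigma m)$ families cover $W$. For any other family, each of its sources is disjoint from some block $B_e$ with $e\in W$. Hence $\omega_i\ge2\mu$ for that family.

*Case 3: neither holds.* Then
$$|Y|\ge|X|-n>h-2n-\kappa h\ge\kappa h=2\sigma\tau.$$
At most $\sigma\tau+\mu|E|$ coordinates of $Y$ lie in blocks, so at least $\sigma\tau-\mu|E|\ge2\mu$ lie outside all blocks. At most one tail contains more than half of these outside coordinates. For every other index $i$, we have $\omega_i\ge2\mu$.

This proves the claim. By Hoeffding's inequality, the event $n>(1/2-\kappa)h$ has probability at most $e^{-2\kappa^2h}\le K^{-2}$ under the new law. Since $\Omega\le K$ always,
$$\|\Omega\|_2\le N(\sigma m)+3. \tag{10}$$

**Combining the bounds.** Since $\lceil\log_2K\rceil\le3\ln K$, we have $\nu\le6\sigma b\ln K/\kappa$. Condition (4) then gives $e^{3(C_0+\lambda^{-2p})\nu}\le K^{\eta/2}$. Also $K^{1/p}\le K^{\eta/2}$. Substituting (8)–(10) into (6) yields
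$$\frac{V^*(\emptyset)}{U(\ell)}\le\frac{K^\eta(N(\sigma m)+4)}{1-\gamma}.\qquad∎$$

## Appendix 3: Proofs of the Approximation Lower Bounds

In both reductions the input graph has $v$ vertices. We may assume that $v$ is large, since smaller instances can be solved directly.

### Part 1: Proof of Theorem 4(a)

Put $\eta'=\eta/4$. Let $\sigma$ be given by Theorem 3 for $\eta'$, and let $C_1$ be given by Fact 3 for $\eta'$ and $\xi=1/4$. Choose a rational $\zeta\in(0,1/4]$ with $C_1H_2(\zeta)\le\eta'/2$, where $H_2$ is binary entropy. Choose $0<\alpha<\sigma\zeta^2/128$.

Take an instance of $\mathrm{GapDkS}(\alpha)$ with edge set $E$ and parameters $z\le v$ and $m$. If $m>|E|$, the answer is no, so assume $m\le|E|$.

**Sets of deleted vertices.** Identify the vertices with distinct elements of a field $\mathbb F$ whose size $q$ is a power of two in $[v/\zeta,2v/\zeta)$. Fix $M\subseteq\mathbb F$ of size $\lfloor\zeta q/z\rfloor$. For $y=(y_1,y_2)\in\mathbb F^2$, let $O_y$ be the set of vertices $u$ with $y_1u+y_2\in M$.

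For uniform $y$, the events $u\in O_y$ are pairwise independent, with a common probability in $[\zeta/(2z),\zeta/z]$. The union bound and Chebyshev's inequality give two properties.

- (i) A set of $z$ vertices meets $O_y$ for at most a $\zeta$ fraction of all $y$.
- (ii) A set of at least $8z/\zeta$ vertices avoids $O_y$ for at most a quarter of all $y$.

**The system.** Identify $\mathbb F^2$ with $\{0,1\}^o$, where $o=2\log_2q$, and apply Fact 3 with $n=\lceil2o/\eta'\rceil$. Consider all triples $(x,y,I)$ with $x\in\{0,1\}^n$, $y\in\mathbb F^2$, $I\subseteq[D]$ and $|I|\le\zeta D$. For each triple, form a family whose only member is
$$F_{x,y,I}=\Big\{e\in E:\ e\text{ has no endpoint in }\bigcup_{t\notin I}O_{\mathrm{Ext}(x,t)+y}\Big\}.$$
This is a $\sigma$-system because every family is a singleton. The number of pairs $(y,I)$ is at most $q^22^{H_2(\zeta)D}\le2^{\eta'n}$. Thus $2^n\le K\le2^{(1+\eta')n}$, which is polynomial in $v$.

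**Yes instances.** Suppose a set $Q$ of $z$ vertices spans a set $W$ of at least $m$ edges. Fix $x$. By (i) and averaging over $y$, there is a $y$ for which at most $\zeta D$ of the sets $O_{\mathrm{Ext}(x,t)+y}$ meet $Q$. Taking $I$ to be their indices gives $W\subseteq F_{x,y,I}$. Hence $N(m)\ge2^n\ge K^{1-\eta'}$.

**No instances.** Let $W$ be any set of at least $\sigma m$ edges, and let $Q$ be the set of their endpoints. Since $\sigma>\alpha$, we have $|Q|>z$. A random $z$-subset of $Q$ contains a given edge of $W$ with probability at least $z^2/(2|Q|^2)$. Therefore $\sigma z^2/(2|Q|^2)\le\alpha$, which forces $|Q|>8z/\zeta$.

By (ii), the set $\mathcal B=\{y':O_{y'}\cap Q=\emptyset\}$ has density at most $1/4$. If $W\subseteq F_{x,y,I}$, then at least $3D/4$ of the values $\mathrm{Ext}(x,t)$ lie in $\mathcal B-y$. For each pair $(y,I)$, Fact 3 allows fewer than $2^{\eta'n}$ such strings $x$. Hence $N(\sigma m)\le2^{2\eta'n}\le K^{2\eta'}$.

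**The gap.** Apply Theorem 3, with $k=K$. The ratio $V^*(\emptyset)/\widehat V(\emptyset)$ is at least $k^{1-\eta'}/2$ for yes instances and at most $5k^{3\eta'}/(1-\gamma)$ for no instances. For large $v$, these bounds are at least $k^{1-\eta}$ and at most $k^\eta$, respectively.

Since $\widehat V(\emptyset)$ is computable in polynomial time, any approximation factor smaller than $k^{1-2\eta}$ separates the two cases. As $\eta$ is arbitrary, Fact 1 completes the proof. ∎

### Part 2: Proof of Theorem 4(b)

Let $\sigma$ be given by Theorem 3 for $\eta=1/4$, and apply Fact 2 with $\alpha=\sigma/2$. We may assume $v/(d_0+1)\le m\le v$, since otherwise the answer is immediate. This time $E$ is the vertex set.

Label the edges by distinct strings in $\{0,1\}^o$, where $d_0v/2\le2^o\le d_0v$. Apply Fact 3 with
$$\eta=\tfrac14,\qquad\xi=\frac{\sigma}{4d_0(d_0+1)},\qquad n=8o.$$
Each $x\in\{0,1\}^n$ lists at most $D$ edges, namely those whose labels occur among the values $\mathrm{Ext}(x,t)$. Let $\mathcal F_x$ consist of all sets obtained from $E$ by choosing one endpoint of each listed edge and deleting the chosen vertices.

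The members of $\mathcal F_x$ agree outside a set of at most $2D=O(\log v)$ vertices, which is at most $\sigma m$ for large $v$. We thus have a $\sigma$-system with $K=2^n$ families and $k\le K2^D\le K^{1+C_1}$ members in total.

If $W$ is independent, every listed edge has an endpoint outside $W$, so every family covers $W$. Hence $N(m)=K$ for yes instances.

In a no instance, every set $W$ of at least $\sigma m$ vertices spans at least $\sigma m/2$ edges, because deleting one endpoint of each spanned edge leaves an independent set. The labels of these edges have density at least $2\xi$. If $\mathcal F_x$ covers $W$, then all $D$ values $\mathrm{Ext}(x,t)$ avoid these labels. Fact 3 gives $N(\sigma m)\le K^{1/4}$.

By Theorem 3, the ratio $V^*(\emptyset)/\widehat V(\emptyset)$ is at least $K/2$ for yes instances and at most $5K^{1/2}/(1-\gamma)$ for no instances. Take $c=1/(3+3C_1)$. Then $k^c\le K^{1/3}$, so an approximation within $k^c$ separates the cases for large $v$. ∎

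### Part 3: Proof of Theorem 5

We show that $V^\pi(\emptyset)/U(\ell)$ can be estimated within additive error $1$, in randomized polynomial time, for every efficient policy $\pi$.

Fix a source $c_j$ and put $u(s)=U(\delta(s,c_j))$. By Theorem 1, every state and action satisfy
$$\mathbf 1[s=c_j]+\gamma\sum_{s'}T(s,a,s')u(s')\le u(s).$$
Run $\pi$ from $\emptyset$ in the following simulated environment. After action $a$ at state $s$, stop with success with probability $\mathbf 1[s=c_j]/u(s)$. Move to $s'$ with probability $\gamma T(s,a,s')u(s')/u(s)$. Otherwise stop with failure.

By telescoping, the probability of success at time $t$ is $\gamma^t\Pr_\pi[s^{(t)}=c_j]/U(\ell)$. Summing over $t$ and $j$ gives $V^\pi(\emptyset)/U(\ell)$.

Since $U(\ell)\ge\lambda^\ell$, stopping after $O(\ell+\log k)$ steps changes each success probability by at most $1/(4k)$. The rational transition probabilities can be sampled with exponentially small error. Thus $O(k^2\log k)$ runs per source estimate all $k$ success probabilities within $1/k$, with probability at least $2/3$.

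Suppose $\pi$ guarantees a factor $k^{1-\eta}$, where we may assume $\eta<1$. Apply Theorem 4(a) with $\eta/3$. The estimated quantity is at least $k^{2\eta/3}$ for yes instances and at most $k^{\eta/3}$ for no instances. This contradicts the randomized form of Fact 1.

If $\pi$ guarantees a factor $k^c$, use the instances of Part 2. The corresponding bounds are $K^{2/3}/2$ and $5K^{1/2}/(1-\gamma)$, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## Appendix 4: Proof of the Lower Bound for Exact Solutions

This appendix proves Theorem 6. Take a 3SAT formula with $m$ clauses and $n\le3m$ variables. Use one coordinate for each literal, one extra coordinate $z$, and one *flag* for each variable and each clause. Thus $d=3n+m+1$, which we may assume is large.

Put $w=(1-\gamma^2)/2$. A variable flag has weight $w_f=w$, and a clause flag has weight $w_f=w/d^2$. There are at most $3d$ sources, of three kinds:

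- the set $c_0$ of all literals together with $z$;
- the set $(c_0\setminus\{l\})\cup\{f\}$, for each literal $l$, where $f$ is the flag of its variable;
- the set $(c_0\setminus\{\bar l,z\})\cup\{f\}$, for each clause with flag $f$ and each literal $l$ in it.

Let $h_{c_0}=1$, and let $h_c=\gamma^2+w_f$ for a source $c$ containing the flag $f$. Set $R(c)=\gamma^{-|c|}(h_c-\gamma^2)>0$.

**The deterministic value.** For $\varepsilon=0$, the optimal value is
$$V_0(s)=\max_ch_c\gamma^{\delta(s,c)-|c|}=\gamma^{-|s|}\max_ch_c\gamma^{2|s\setminus c|}.$$
The Bellman equation is immediate away from the sources. No source contains another, so $V_0(c)=\gamma^{-|c|}h_c$ at each source $c$, and every neighbor of $c$ has value at most $\gamma^{1-|c|}$. A neighbor contained in $c_0$ attains this value. This verifies the equation at $c$.

**A first estimate with slip.** Now let $\varepsilon=d^{-6}$. We have $LV_0\le V_0$, and $L(xV_0)\ge(1-\varepsilon)xV_0$ for $0\le x\le1$. Also $\max V_0\le\gamma^{-d}V_0(s)$ for every $s$. Applying $L$ a total of $2d$ times and using contraction gives
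$$(1-2d\varepsilon-\gamma^d)V_0\le V^*\le V_0.$$
For large $d$, the relative loss $\phi=1-V^*/V_0$ therefore lies in $[0,3d\varepsilon]$.

**The first-order term.** Let $X\subsetneq c_0$. Call a flag $f$ *alive* at $X$ if $X\cup\{f\}$ is contained in a source. For a neighbor $y$ of $X$, the ratio $\gamma V_0(y)/V_0(X)$ equals

- $1$, if $y$ adds an element of $c_0$;
- $\gamma^2+w_f$, if $y$ adds an alive flag $f$;
- $\gamma^2$, otherwise.

The last two values are at most $1-w<1-3d\varepsilon$, so an optimal action adds an element of $c_0$. Let $a(X)$ be the average of the $d$ ratios. Dividing the Bellman equation by $V_0(X)$ gives
$$\Big|\phi(X)-\min_{e\in c_0\setminus X}\phi(X\cup\{e\})-\varepsilon(1-a(X))\Big|\le3d\varepsilon^2.$$

Consider chains $\emptyset=X_0\subset\dots\subset X_{2n+1}=c_0$ with $|X_t|=t$. Define the *score* of a chain to be
$$\sum_{t=0}^{2n}\ \sum_{f\text{ alive at }X_t}w_f,$$
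and let $\Sigma$ be the maximum score. Apart from the contribution of alive flags, $a(X)$ depends only on $|X|$. Induction therefore gives
$$\big|\phi(\emptyset)-\phi(c_0)-\varepsilon(a_0-\Sigma/d)\big|\le3d^2\varepsilon^2,$$
where $a_0$ is an explicit rational determined by $n$, $m$ and $\gamma$. Hence the values $V^*(\emptyset)$ and $V^*(c_0)$, known to relative error $d^{-10}$, determine $\Sigma$ within $5d^{-3}$.

**Reading off satisfiability.** A variable flag is alive exactly when $X$ omits one of its two literals. At most $\min\{n,2n+1-t\}$ variable flags are therefore alive at $X_t$. Let $H$ be the sum of these bounds over $0\le t\le2n$. A clause flag is alive exactly when $X$ omits both $z$ and the negation of some literal in the clause.

If the formula is satisfiable, add the true literals first, then $z$, then the remaining literals. This chain has score
$$\Sigma_1=wH+(w/d^2)\,m(n+1).$$

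Suppose the formula is unsatisfiable, and take any chain.

*Case 1: the variable flags contribute less than $wH$.* The score is at most $w(H-1)+(w/d^2)m(2n+1)\le wH$.

*Case 2: the variable flags contribute exactly $wH$.* Then $X_{n+1}$ consists of $z$ and one literal of each variable, so no clause flag is alive from time $n+1$ onward. Some clause flag is also not alive at $X_n$, because $X_n$ either contains $z$ or is a complete assignment.

In both cases the score is at most $\Sigma_1-w/d^2$. For large $d$, this gap exceeds $10d^{-3}$, so two value computations decide satisfiability. Since $d=O(m)$, a running time of $O(2^{d^{1-\eta}})$ would contradict the clause form of Almost-ETH. ∎
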